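\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}

\title{A Three-Square Proof of the Unconstrained Characterisation\\
of Generalised Eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leading subspace of a positive semi-definite Generalised Eigenvalue Problem (GEP)
can be found by maximising a quartic trace objective without any constraints. This is
the result behind the generalised EigenGame of Chapman, Lawry Aguila and Wells, and
behind the older orbital minimisation method. Existing proofs orthogonalise or
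factorise the unknown matrix and then need an eigenvalue inequality, together with its
equality case. We show that both steps can be dropped. Once the spectrum is cut at its
$k^{\text{th}}$ eigenvalue, a two-line expansion writes the optimality gap as a sum of
three squares. The maximum and all maximisers can be read from this identity, including
for repeated or zero eigenvalues, and Ky Fan's maximum principle becomes a corollary.
A scalar version of the calculation identifies the Nash equilibria of the game.
\end{abstract}

\section{Introduction}

Given symmetric $A,B\in\R^{d\times d}$ with $B$ positive definite, the Generalised
Eigenvalue Problem (GEP) asks for the solutions of $Aw=\lambda Bw$. The spectral
theorem for $B^{-1/2}AB^{-1/2}$ supplies eigenvalues $\lambda_1\geq\dots\geq\lambda_d$
and a basis of eigenvectors $V=(w_1,\dots,w_d)$ such that
\begin{equation}\label{eq:basis}
V^\top BV=I_d,\qquad V^\top AV=\diag(\lambda_1,\dots,\lambda_d).
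\end{equation}
This is the only result that we shall take for granted.

The classical variational description of the first $k$ eigenvectors is the principle of
\citet{fan}: their span is found by maximising $\tr(W^\top AW)$ subject to
$W^\top BW=I_k$. The constraint is awkward when $A$ and $B$ are seen only through
samples. For this reason \citet{chapman} work with
\begin{equation}\label{eq:objective}
h_A(W)=\tr\bigl(W^\top AW\,(2I_k-W^\top BW)\bigr),\qquad W\in\R^{d\times k}.
\end{equation}
Their main theorem, the `subspace characterisation', says that for positive
semi-definite $A$ the unconstrained maximisation of $h_A$ recovers the same subspaces.
They prove it twice: through seven lemmas involving interlacing and compactness, and
through the equality case of von Neumann's trace inequality. The simplest later proof
that we know, due to \citet{ryu}, diagonalises $WW^\top$ and then bounds a trace by a
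sum of eigenvalues.

We replace these arguments by a single polynomial identity in the entries of $W$. It is
checked by multiplying out, and it makes the upper bound and its equality case visible
at the same time. Section~\ref{sec:main} states the theorem and the identity, and
Appendix~\ref{app:main} contains the whole proof. Section~\ref{sec:game} treats the
companion result of \citet{chapman} on individual eigenvectors.

\subsection{Notation}

Fix $1\leq k\leq d$. We write $\|\cdot\|$ for the Frobenius norm, $\col W$ for the
column space of $W$, and
\[
E_{>}=\operatorname{span}\{w_i:\lambda_i>\lambda_k\},\qquad
E_{\geq}=\operatorname{span}\{w_i:\lambda_i\geq\lambda_k\}.
\]
A \emph{top-$k$ subspace} is the span of $k$ linearly independent eigenvectors with
eigenvalues $\lambda_1,\dots,\lambda_k$. Such a list is an eigenbasis of $E_>$ followed
by any $k-\dim E_>$ independent $\lambda_k$-eigenvectors. Hence $S$ is a top-$k$
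subspace exactly when
\begin{equation}\label{eq:topk}
\dim S=k\quad\text{and}\quad E_>\subseteq S\subseteq E_\geq .
\end{equation}

\section{A Sum-of-Squares Identity for GEPs}\label{sec:main}

Our goal is the subspace characterisation in its detailed form, which is the
`unconstrained characterisation' of \citet[Appendix C]{chapman}.

\begin{proposition}[Unconstrained characterisation]\label{prop:main}
Suppose that $A$ is positive semi-definite. The maximum of $h_A$ over $\R^{d\times k}$
is $\lambda_1+\dots+\lambda_k$, and the maximisers are as follows.
\begin{itemize}
\item[(i)] If $\lambda_k>0$, they are exactly the $W$ for which $W^\top BW=I_k$ and
$\col W$ is a top-$k$ subspace.
\item[(ii)] If $\lambda_k=0$, they are exactly the $W$ for which $WW^\top Bw=w$ for all
$w\in E_>$. For such $W$, the space $\col W$ contains $E_>$, and it is a top-$k$
subspace whenever $W$ has rank $k$.
\end{itemize}
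\end{proposition}

In case (ii) the original statement gives only the conclusion about $\col W$, and does
not mention the rank. The proviso cannot be omitted: for $k=d=2$, $B=I_2$ and
$A=\diag(1,0)$, the rank-one matrix $W=\diag(1,0)$ is a maximiser.

\subsection{Cutting the Spectrum at the $k^{\text{th}}$ Eigenvalue}

In the basis (\ref{eq:basis}) we have $B=I_d$ and $A=\diag(\lambda_1,\dots,\lambda_d)$.
Put $t=\lambda_k$ and define
\[
D=\diag(\lambda_1-t,\dots,\lambda_k-t,\,0,\dots,0),\qquad
C=\diag(1,\dots,1,\,\lambda_{k+1}/t,\dots,\lambda_d/t),
\]
with $C=I_d$ if $t=0$. When $A$ is positive semi-definite, the diagonal matrices $D$,
$C$ and $I_d-C$ have non-negative entries, and
\begin{equation}\label{eq:split}
A=D+tC,\qquad \lambda_1+\dots+\lambda_k=\tr(D)+tk.
\end{equation}
The idea is to complete the square differently for the two parts: among $d\times d$
matrices for $D$, which produces the constant $\tr(D)$, and among $k\times k$ matrices
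for $C$, which produces the constant $k$.

\begin{lemma}[Three squares]\label{lem:squares}
In this setting, every $W\in\R^{d\times k}$ satisfies
\begin{equation}\label{eq:squares}
\begin{split}
\sum_{i=1}^k\lambda_i-h_A(W)
={}&\bigl\|(I_d-WW^\top)D^{1/2}\bigr\|^2
+t\,\bigl\|I_k-W^\top CW\bigr\|^2\\
&+t\,\bigl\|(I_d-C)^{1/2}WW^\top C^{1/2}\bigr\|^2 .
\end{split}
\end{equation}
\end{lemma}

Lemma~\ref{lem:squares} and Proposition~\ref{prop:main} are proved in
Appendix~\ref{app:main}. The constrained principle plays no part in the proof, so we
may deduce it afterwards.

\begin{corollary}[Ky Fan's principle]\label{cor:fan}
For any symmetric $A$ and any $W$ with $W^\top BW=I_k$, we have
$\tr(W^\top AW)\leq\lambda_1+\dots+\lambda_k$. Equality holds exactly when $\col W$ is
a top-$k$ subspace.
\end{corollary}

\section{Application to $\Delta$-EigenGame}\label{sec:game}

To obtain ordered eigenvectors, \citet{chapman} introduce $\Delta$-EigenGame. Player
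$i\in\{1,\dots,k\}$ chooses $\hat w_i\in\R^d$ and receives
\begin{equation}\label{eq:utility}
\mathcal U_i=\hat w_i^\top A\hat w_i
-\tfrac12\max(\hat w_i^\top A\hat w_i,0)\,\hat w_i^\top B\hat w_i
-\sum_{j<i}(\hat w_i^\top A\hat w_j)(\hat w_j^\top B\hat w_i).
\end{equation}
Here $A$ may be indefinite. Their consistency result for this utility follows from a
scalar version of the last two terms of (\ref{eq:squares}); see
Appendix~\ref{app:game}.

\begin{proposition}[Utility maximisers]\label{prop:game}
Let $A$ be symmetric, let $\lambda_i>0$, and fix $\hat w_j=\pm w_j$ for $j<i$. Then
$\hat w_i$ maximises $\mathcal U_i$ exactly when it is a $\lambda_i$-eigenvector with
$\hat w_i^\top B\hat w_i=1$ and $\hat w_i^\top Bw_j=0$ for all $j<i$. In particular, if
$\lambda_i$ is a simple eigenvalue then the maximisers are $\pm w_i$.
\end{proposition}

Since $\mathcal U_i$ does not involve later players, induction on $i$ gives:

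\begin{corollary}
If $\lambda_1,\dots,\lambda_k$ are positive and simple, the pure Nash equilibria of
$\Delta$-EigenGame are exactly the profiles $(\pm w_1,\dots,\pm w_k)$. A player who
deviates other than by a change of sign is strictly worse off.
\end{corollary}

\section{Related Work}

For $B=I_d$, the objective (\ref{eq:objective}) is, up to sign, the orbital
minimisation functional of \citet{mauri} and \citet{ordejon}. Its global optimisers for
a definite matrix were known in that literature; \citet[Theorem 1]{lu} record the
statement, and go on to show that every local minimum of the functional is global.

The closest work to ours is \citet[Theorem 1]{ryu}, which allows semi-definite $A$ and
also covers higher-order objectives that we do not consider. Their starting point is
\begin{equation}\label{eq:ryu}
\tr(A)-h_A(W)=\tr\bigl((I_d-WW^\top)^2A\bigr),
\end{equation}
whose right-hand side is the reconstruction error studied by \citet{xu} and
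\citet{yang}. Our first square is this identity, applied to $D$ in place of $A$.

The splitting (\ref{eq:split}) is also classical. It is the decomposition used to
express a Ky Fan norm through the trace and operator norms
\citep[Section IV.2]{bhatia}, and comparison with the threshold $\lambda_k$ appears in
the usual proof of Fan's principle. What we add is the observation that the capped part
$C$ has its own completion of the square, valid for arbitrary $W$. We have not found
the resulting identity (\ref{eq:squares}) in earlier work.

\section{Conclusion}

The unconstrained characterisation of top-$k$ subspaces needs only an eigenbasis for
the GEP and two completions of the square. When $\lambda_k>0$, the three terms of the
resulting identity account for the three properties of a maximiser. The first puts the
eigenvectors above $\lambda_k$ into its column space, while the other two make its
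columns orthonormal and exclude the eigenvectors below $\lambda_k$.

\appendix

\section{Proof of the Subspace Characterisations}\label{app:main}

\subsection{Reduction to the diagonal case}

Write $W=VX$ and $w=Vx$, with $V$ as in (\ref{eq:basis}). Then
\[
W^\top BW=X^\top X,\qquad
W^\top AW=X^\top\diag(\lambda_1,\dots,\lambda_d)X,\qquad
WW^\top Bw=V(XX^\top x).
\]
So the objective and all the conditions in Proposition~\ref{prop:main} carry over, and
we may assume that $B=I_d$ and $A=\diag(\lambda_1,\dots,\lambda_d)$.

\subsection{Proof of the identity}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
Let $M=W^\top CW$ and $N=W^\top(I_d-C)W$, so that $W^\top W=M+N$. Expanding, and using
cyclicity of the trace,
\begin{alignat*}{2}
\tr(D)-h_D(W)&=\tr\bigl(D\,(I_d-WW^\top)^2\bigr)
  &&=\bigl\|(I_d-WW^\top)D^{1/2}\bigr\|^2,\\
k-h_C(W)&=\tr\bigl(I_k-2M+M(M+N)\bigr)
  &&=\|I_k-M\|^2+\tr(MN).
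\end{alignat*}
Also $\tr(MN)=\|(I_d-C)^{1/2}WW^\top C^{1/2}\|^2$, again by cyclicity. Since $h_A$ is
linear in $A$, (\ref{eq:split}) shows that the first line plus $t$ times the second is
(\ref{eq:squares}).
\end{proof}

\subsection{Reading off the maximisers}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By (\ref{eq:squares}) we have $h_A(W)\leq\lambda_1+\dots+\lambda_k$, and the first $k$
columns of $I_d$ attain this value. So $W$ is a maximiser exactly when all three terms
vanish. As $D^{1/2}$ has range $E_>$, the first term vanishes exactly when
\begin{equation}\label{eq:fix}
WW^\top w=w\quad\text{for all }w\in E_> .
\end{equation}
\begin{itemize}
\item \textbf{Case $t>0$.} The other two terms vanish exactly when $M=I_k$ and
$\tr(N)=0$. Now $\tr(N)=\|(I_d-C)^{1/2}W\|^2$ is zero exactly when
$\col W\subseteq\ker(I_d-C)=E_\geq$, and in that event $M=W^\top W$. So these two terms
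vanish exactly when $W^\top W=I_k$ and $\col W\subseteq E_\geq$. For such $W$, the
vectors fixed by $WW^\top$ are those of $\col W$, so (\ref{eq:fix}) says
$E_>\subseteq\col W$. By (\ref{eq:topk}), this proves (i).
\item \textbf{Case $t=0$.} The other two terms are zero, so (\ref{eq:fix}) is the only
condition. It implies $E_>\subseteq\col W$, and here $E_\geq=\R^d$. By (\ref{eq:topk}),
this proves (ii).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fan}]
Replacing $A$ by $A+sB$ adds $sk$ to both sides and preserves the top-$k$ subspaces, so
we may take $A$ positive definite. The constraint gives $h_A(W)=\tr(W^\top AW)$, and
Proposition~\ref{prop:main} applies with $\lambda_k>0$.
\end{proof}

\subsection{Discussion}

It may help to see which work has disappeared. At the optimum, the square in
(\ref{eq:ryu}) equals $\lambda_{k+1}+\dots+\lambda_d$ rather than zero, so that
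identity leaves the sharp bound still to be proved. To reach
Proposition~\ref{prop:main} from there, the established route is to
\begin{enumerate}
\item factorise $W$ or $WW^\top$, separating an orthonormal frame from the singular
values;
\item bound the contribution of the singular values;
\item prove or cite an inequality of Fan or von Neumann type for the frame;
\item determine its equality case, allowing for ties, and carry this back through the
factorisation.
\end{enumerate}
In our proof the one-line expansion of $k-h_C(W)$ takes the place of the first three
steps. The fact that $W$ has only $k$ columns enters the bound simply as $\tr(I_k)=k$.
The fourth step reduces to setting three matrices equal to zero.

\section{Proof for the Sequential Utilities}\label{app:game}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Write $\hat w_i=\sum_jx_jw_j$ and $t=\lambda_i>0$, and put
\[
a=\sum_j\lambda_jx_j^2,\qquad b=\sum_jx_j^2,\qquad
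m=\frac1t\sum_{j\geq i}\lambda_jx_j^2 .
\]
By (\ref{eq:basis}), the utility (\ref{eq:utility}) satisfies
$2\,\mathcal U_i=2tm-\max(a,0)\,b$. We have $a\geq tm$, because $\lambda_j>0$ for
$j<i$, and
\begin{equation}\label{eq:slack}
b-m=\sum_{j<i}x_j^2+\sum_{j\geq i}(1-\lambda_j/t)\,x_j^2\geq0 .
\end{equation}
If $m\leq0$ then $2\,\mathcal U_i\leq0<t$. If $m>0$ then
\[
2\,\mathcal U_i\leq 2tm-tmb=t-t(1-m)^2-tm(b-m)\leq t .
\]
So $2\,\mathcal U_i=t$ forces $b=m=1$. By (\ref{eq:slack}), $x$ is then a unit vector
supported on $\{j\geq i:\lambda_j=t\}$, which is the stated condition. Conversely,
every such $x$ has $a=t$ and $b=m=1$, and so gives $2\,\mathcal U_i=t$.
\end{proof}

\end{document}
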